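\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bph}{\bm{\phi}}
\newcommand{\bnu}{\bm{\nu}}

\begin{document}

\title{\bf Speed Limits of Parameter Identification by Adaptive Synchronization near a Linear Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf\large Abstract}

Lin and Ma observed numerically that adaptive synchronization may fail to identify parameters whose coefficient functions are approximately linearly dependent on the driving orbit. We study how far this can be repaired by tuning the gains. The system is smooth and noise-free, the orbit is typical for a compactly supported ergodic measure, and the coupling strengths start above a Lipschitz threshold. The parameters enter one equation. Their functions obey a single linear relation up to a small defect $\eta$, and those involved in it have no common zero at $\eta=0$. Under these assumptions, every tuning needs a time of order at least $\eta^{-1}$ to reduce the parameter error by a fixed factor. With two parameters the best time has order $\eta^{-2}$. However, adding one suitable redundant unknown, whose true value is zero, always brings the time down to the optimal order $\eta^{-1}$. For equal adaptation gains, this order is attainable exactly when a certain geometric drift is nonzero. For equal gains and periodic driving, the best time generically has order $\eta^{-1}$ for an odd number of parameters and $\eta^{-2}$ for an even number.

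\medskip
PACS: 05.45.Xt, 05.45.Gg.

\section{Introduction}

Soon after the discovery of chaos synchronization \cite{PC}, it was realized that a model which synchronizes with a measured signal can also learn its own parameters \cite{Parlitz}. In a widely used version of this idea \cite{Huang}, each parameter follows a gradient law with its own gain, and each coupling strength grows with the squared synchronization error. Lin and Ma \cite{LM} showed that this scheme can synchronize without identifying anything. They isolated the hypothesis [LIM], that the functions multiplying the unknown parameters be linearly independent on the synchronized orbit; see also \cite{Yu}. They further reported failures in two systems where the dependence is only approximate. They attributed these to discretization and finite precision, and advised that approximate dependence be avoided.

To make the problem quantitative, consider a smooth driving system $\dot{\bm x}=\bm F(\bm x)$ in $\mathbb R^n$ and an ergodic invariant probability measure $\mu$ with compact support $K$. The driving orbit starts at a $\mu$-typical point of $K$. It may be periodic, quasiperiodic or chaotic. The model has $m\geq2$ parameters $\bm q$, with true value $\bm p$, in its first equation:
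\begin{equation}\label{model}
\bm F(\bm y,\bm q)=\bm F(\bm y)+\big[(\bm q-\bm p)\cdot\bm f^\eta(\bm y)\big](1,0,\dots,0)^T,
\qquad \bm f^\eta=\bm f+\eta\bm h.
\end{equation}
Here $\bm f,\bm h:\mathbb R^n\to\mathbb R^m$ are smooth and $\eta>0$ is small. With $\bm e=\bm y-\bm x$, the response system of \cite{LM} reads
\begin{equation}\label{response}
\dot y_i=F_i(\bm y,\bm q)-k_ie_i,\qquad
\dot k_i=r_ie_i^2,\qquad
\dot q_j=-\delta_je_1f_j^\eta(\bm y),
\end{equation}
where $k_i$ is the $-\epsilon_i$ of that paper. Approximate linear dependence is expressed by hypothesis [ALD]: {\it there is a unit vector $\bm v$ such that, with $g=\bm v\cdot\bm h$,
\begin{enumerate}
\item[(i)] $\bm v\cdot\bm f=0$ on $K$;
\item[(ii)] if $\bm d\perp\bm v$, $d_0\in\mathbb R$ and $\bm d\cdot\bm f+d_0g=0$ on $K$, then $\bm d=\bm0$ and $d_0=0$;
\item[(iii)] $\sum_jv_j^2f_j^2>0$ on $K$.
\end{enumerate}}
\noindent By (i) and (ii), [LIM] holds for small $\eta>0$, but the least eigenvalue of the Gram matrix $\int\bm f^\eta(\bm f^\eta)^T\dd\mu$ has order $\eta^2$. Condition (iii) says that the functions in the relation have no common zero.

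Let $l$ be a Lipschitz constant of $\bm F$ on a ball containing the $2$-neighbourhood of $K$, and put $L=\max\{1,2l\}$. A {\it tuning} is a choice of $\delta_j>0$, $r_i>0$ and $k_i(0)\geq L$. It may depend on $\eta$ and on the whole orbit. Write
$$
\bth=\bm q-\bm p,\qquad \Gamma={\rm diag}(\delta_j),\qquad
\langle\bm d,\bm d'\rangle=\bm d\cdot\Gamma^{-1}\bm d',\qquad
\|\bm d\|^2=\langle\bm d,\bm d\rangle,
$$
and reserve $|\cdot|$ for the Euclidean norm. Fix a tolerance $0<\rho<\frac12\min\{|v_j|:v_j\neq0\}$. The {\it identification time} $T$ of a tuning is the infimum of all $t_0$ such that
$$
|\bth(t)|\leq\rho|\bth(0)|\qquad(t\geq t_0)
$$
for every solution with $\bm e(0)=\bm0$, $|\bth(0)|\leq1$ and $\|\bth(0)\|\leq1$. Let $T_*$ be the infimum of $T$ over all tunings, and $T_{\rm eq}\geq T_*$ the infimum over tunings with $\delta_1=\dots=\delta_m$. Our question is how $T_*$ and $T_{\rm eq}$ grow as $\eta\to0$.

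The existing theory suggests the answer $\eta^{-2}$. Persistent excitation gives exponential convergence \cite{MN}, and the classical rate estimates are proportional to the least eigenvalue of the Gram matrix \cite{SM,BAN}. The same eigenvalue is central in recent work on equation recovery from attractors \cite{GAL}. The closest sharp result we know concerns the gradient flow $\dot\bth=-\gamma\bph\bph^T\bth$. Chitour, Mason and Prandi \cite{CMP} proved that, in fixed dimension, the worst decay rate among signals with $a_1I\leq\gamma\int_t^{t+1}\bph\bph^T\leq a_2I$ has order $a_1/(1+a_2^2)$. For $a_1\asymp\gamma\eta^2$ and $a_2\asymp\gamma$, this is $O(\eta^2)$ whatever the gain. In that problem the signal is chosen against the gain. In ours the system is given first and the gains are then optimized, and the answer is different. Under [ALD], we prove the following for the nonlinear scheme (\ref{response}).
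\begin{enumerate}
\item[(a)] Always $c\eta^{-1}\leq T_*\leq T_{\rm eq}\leq C\eta^{-2}$. If $m=2$, then $T_*\asymp\eta^{-2}$.
\item[(b)] $T_{\rm eq}\asymp\eta^{-1}$ if and only if an explicit drift vector $\bm A$ is nonzero. In that case it suffices to take every $\delta_j=1/\eta$.
\item[(c)] One can always add to the first equation a {\it redundant term} $q_{m+1}\psi(\bm y)$, with $p_{m+1}=0$ and $\psi$ smooth and independent of $\eta$, so that the enlarged scheme has $T_*\asymp\eta^{-1}$. No number of redundant terms gives a better order.
\item[(d)] For a periodic orbit, $T_{\rm eq}$ has order either $\eta^{-1}$ or $\eta^{-2}$. Generically the first holds for odd $m$ and the second for even $m$.
\end{enumerate}

Square-root accelerations are familiar in other settings, such as over-relaxation \cite{Young} and the lifting of Markov chains, where the square root is also the limit \cite{CLP}. Products of orthogonal maps generated by the rows of a linear system, together with a parity condition, appear in Shao's reflection version of the Kaczmarz method \cite{Shao}. These are the closest analogues of (b)--(d) known to us, though none of their results is used. Our lower bounds concern the scheme (\ref{response}). They do not apply to estimators that use a full gain matrix or otherwise invert the Gram matrix.

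Section 2 presents three examples. Section 3 derives the lower bounds for arbitrary gains. Section 4 introduces the drift and proves the upper bounds. Section 5 treats redundant terms and periodic driving, and Section 6 concludes. Throughout, $\eta$ is sufficiently small. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the system, the orbit and $\rho$. They do not depend on $\eta$, on the initial error or, unless stated, on the tuning.

\section{Examples Showing Three Time Scales}

The assertions in this section are proved in Sections 3--5.

For the first example, let $(x_2,x_3)=(\cos t,\sin t)$ be produced by a planar oscillator, and let
\begin{equation}\label{ex1}
\dot x_1=-x_1+p_1+p_2(1+\eta x_2),\qquad \bm p=(1,0),\qquad x_1\equiv1.
\end{equation}
The functions $1$ and $1+\eta x_2$ satisfy [ALD]. Every tuning needs time at least $c\eta^{-2}$ to separate $p_1$ from $p_2$. Now pretend that (\ref{ex1}) also contains a term $p_3x_3$, and adapt $q_3$ as well. The driving signal is unchanged, and the least eigenvalue of the Gram matrix has not increased. Nevertheless, with $\delta_1=\delta_2=\delta_3=1/\eta$, the identification time for all three parameters is $O(\eta^{-1})$. The same holds if the oscillator is replaced by a chaotic flow, $x_2$ by a smooth observable that is nonconstant on $K$, and $x_3$ by the time derivative of that observable.

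The second example is the extended Lorenz system of Lin and Ma:
\begin{equation}\label{ex2}
\begin{array}{ll}
\dot x_1=10(x_2-x_1),&\dot x_2=28x_1-x_1x_3-x_2,\\[2pt]
\dot x_3=x_1x_2-p_3x_3+p_4x_3(1+x_4^3),\quad&\dot x_4=-100x_4+b(x_1-x_3),
\end{array}
\end{equation}
with $p_3=8/3$ and $p_4=1$. They found that $p_3$ and $p_4$ were not identified in simulations with $b=0.1$. Here the defect is $\eta=b^3$. We show that, for small $b$ and on nonzero complete orbits in a fixed ball, every tuning needs time at least $cb^{-6}$. This obstruction is present in exact arithmetic.

The third example shows that condition (iii) cannot be dropped. With the oscillator of the first example, take
\begin{equation}\label{ex3}
\dot x_1=-x_1+p_1x_3+p_2(x_3+\eta x_2),\qquad\bm p=(0,0),\qquad x_1\equiv0.
\end{equation}
Conditions (i) and (ii) hold, so the least Gram eigenvalue again has order $\eta^2$. But the vector $(x_3,x_3+\eta x_2)$ turns through a large angle whenever $x_3$ crosses zero, and $T_*$ stays bounded as $\eta\to0$.

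Thus Gram matrices with the same order of degeneracy are compatible with best times of order $\eta^{-2}$, of order $\eta^{-1}$, and $O(1)$.

\section{The Mechanism Limiting the Speed}

Identification is slow when some linear functional of the parameter error is almost conserved. We construct three such functionals. This section uses only (i) and (iii), and applies to every orbit in $K$.

Put $U=|\bm e|^2+\|\bth\|^2$. The $k_i$ are nondecreasing, so while $|\bm e|\leq2$ we have
\begin{equation}\label{energy}
\dot U=2\bm e\cdot[\bm F(\bm y)-\bm F(\bm x)]-2\sum_ik_ie_i^2\leq-\sum_ik_ie_i^2.
\end{equation}
For our initial data it follows that $U\leq1$ and $k_i\leq k_i(0)+r_i$, and the solution exists for all $t\geq0$. Write $\bph(t)=\bm f^\eta(\bm x(t))$. Then $\bm f^\eta(\bm y)=\bph+O(|\bm e|)$, and the first error equation gives
\begin{equation}\label{error}
\bph\cdot\bth=\dot e_1+k_1e_1+O\big((1+|\bth|)|\bm e|\big).
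\end{equation}

Let $N=\|\bm v\|$ and $\bar\delta=\max_j\delta_j$, so that $1/\bar\delta\leq N^2$. Start from $\bth(0)=s\bm v$, where $0<s\leq\min\{1,1/N\}$ is as small as we please. By (\ref{energy}),
\begin{equation}\label{budget}
|\bm e|\leq sN,\qquad\|\bth\|\leq sN,\qquad\int_0^\infty\sum_ik_ie_i^2\dd t\leq s^2N^2.
\end{equation}
The quantity
$$
z(t)=\frac{\langle\bm v,\bth(t)\rangle}{sN^2}
=\sum_{v_j\neq0}\frac{v_j^2}{\delta_jN^2}\,\frac{\theta_j(t)}{\theta_j(0)}
$$
is a weighted mean of the relative errors. If $z(t)\geq\frac12$, one of these is at least $\frac12$, so $|\bth(t)|>\rho s$. Hence
\begin{equation}\label{criterion}
z(t)\geq\tfrac12\quad\Longrightarrow\quad T\geq t.
\end{equation}
For any differentiable curve $\bm w(t)$ in $\mathbb R^m$, the updating law yields
\begin{equation}\label{test}
\frac{\rm d}{{\rm d}t}\langle\bm w,\bth\rangle
=\langle\dot{\bm w},\bth\rangle-e_1\,\bm w\cdot\bph+O(|\bm w||\bm e|^2).
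\end{equation}

{\it A constant test vector.} Take $\bm w=\bm v$, so that $\bm w\cdot\bph=\eta g$. If $k_1\geq k_*>0$ on $[t_1,t]$, then (\ref{budget}) and the Cauchy--Schwarz inequality give $\int_{t_1}^t|e_1|\leq sN\sqrt{t/k_*}$. Therefore
\begin{equation}\label{low}
|z(t)-z(t_1)|\leq C\left(s+\frac\eta N\sqrt{\frac t{k_*}}\right).
\end{equation}
The choice $t_1=0$, $k_*=1$ shows that $T\geq c/(\bar\delta\eta^2)$.

{\it A test vector orthogonal to $\bph$.} To obtain a bound free of the gains, take
$$
w_j=v_j-\eta g\,\frac{v_j^2\phi_j}{\sum_iv_i^2\phi_i^2}.
$$
Then $\bm w\cdot\bph=0$. By (iii), $|w_j-v_j|+|\dot w_j|\leq C\eta|v_j|$ for every $j$. Since this bound is componentwise, it gives $\|\bm w-\bm v\|+\|\dot{\bm w}\|\leq C\eta N$ for every diagonal $\Gamma$. Integrating (\ref{test}) and using (\ref{budget}), we get
$$
|z(t)-1|\leq C(s+\eta+\eta t).
$$
If redundant terms are added, we extend $\bm v$ and $\bm w$ by zeros. The new functions then appear in neither (\ref{budget}) nor the remainder in (\ref{test}). In view of (\ref{criterion}), we have proved the following.

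\begin{prop}\label{universal}
Under (i) and (iii), every tuning satisfies
$$
T\geq c\max\left\{\frac1\eta,\ \frac1{\bar\delta\eta^2}\right\}.
$$
The bound persists, with the same constant, after any finite number of smooth redundant terms is added.
\end{prop}

{\it A test vector whose velocity is along $\Gamma\bph$.} For such a vector, the first term on the right of (\ref{test}) can be integrated by means of (\ref{error}). Precisely, let $\eta\leq\kappa\leq1$. Suppose that a curve $\bm w$ and a scalar function $\alpha$ satisfy, on $[0,t]$,
\begin{equation}\label{conditions}
\begin{array}{c}
\bm w\cdot\bph=0,\qquad|\bm w|\leq2,\qquad\|\bm w-\bm v\|\leq\kappa N,\\[3pt]
\|\dot{\bm w}-\alpha\Gamma\bph\|\leq\kappa\eta N,\qquad|\alpha|+|\dot\alpha|\leq\kappa/\bar\delta.
\end{array}
\end{equation}
We claim that
\begin{equation}\label{key}
|z(t)-1|\leq C\big(s+\kappa+\sqrt{\kappa\eta t}+\kappa\eta t\big).
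\end{equation}

Put $k_*=\eta/(\kappa N^2)$. Let $t_1$ be the first time in $[0,t]$ at which $k_1\geq k_*$, and let $t_1=t$ if there is none. Since $k_1$ is nondecreasing, (\ref{low}) gives
$$
|z(t)-z(t_1)|\leq C\big(s+\sqrt{\kappa\eta t}\big).
$$
This proves the claim if $t_1=0$. Otherwise $1\leq k_1\leq k_*$ on $[0,t_1]$, and in particular $N\leq1$. We have $|\alpha|+|\dot\alpha|\leq\kappa N^2$. Since $|\bth|\leq\bar\delta^{1/2}sN$, we also have $|\alpha||\bth|\leq\kappa N^2$. Multiply (\ref{error}) by $\alpha$ and integrate the term $\alpha\dot e_1$ by parts. Using (\ref{budget}), we obtain
\begin{align*}
\left|\int_0^{t_1}\alpha\,\bph\cdot\bth\right|
&\leq C\kappa N^2\left(\sup|e_1|+\int_0^{t_1}\big(k_1|e_1|+|\bm e|\big)\right)\\
&\leq C\kappa N^2\cdot sN\big(1+\sqrt{k_*t}\big)
\leq CsN^2\big(\kappa+\sqrt{\kappa\eta t}\big).
\end{align*}
Moreover, $\langle\dot{\bm w},\bth\rangle$ differs from $\alpha\,\bph\cdot\bth$ by at most $\kappa\eta sN^2$, and $|\langle\bm w-\bm v,\bth\rangle|\leq\kappa sN^2$. Integration of (\ref{test}) over $[0,t_1]$ now bounds $|z(t_1)-1|$ by the right side of (\ref{key}). The claim follows.

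When $m=2$, a curve satisfying (\ref{conditions}) with $\kappa=C\eta$ always exists. By (i) and (iii), $|v_1f_1|=|v_2f_2|>0$ on $K$. Thus $v_1v_2\neq0$, and $\phi_1,\phi_2$ are bounded away from zero. Put $\zeta=-g/(v_2\phi_2)$ and $\vartheta=v_2^2/(\delta_2N^2)\in[0,1]$, and define
\begin{equation}\label{pair}
\bm w=\frac{\big(v_1,\ v_2(1+\eta\zeta)\big)}{\sqrt{1+\vartheta(2\eta\zeta+\eta^2\zeta^2)}}.
\end{equation}
Then $\bm w\cdot\bph=0$ and $\|\bm w\|=N$. Uniformly in the gains,
\begin{equation}\label{pairbounds}
|w_j-v_j|\leq C\eta|v_j|,\qquad
|\dot{\bm w}|\leq C\eta|\dot\zeta|,\qquad
|\ddot{\bm w}|\leq C\eta\big(|\ddot\zeta|+\dot\zeta^2\big).
\end{equation}
Both $\Gamma^{-1}\dot{\bm w}$ and $\bph$ are perpendicular to $\bm w$ in the plane, so $\dot{\bm w}=\alpha\Gamma\bph$. Choosing $j$ with $\delta_j=\bar\delta$, we find $\alpha=\dot w_j/(\bar\delta\phi_j)$. Hence (\ref{conditions}) holds for all $t$ with $\kappa=C\eta$. Now (\ref{key}) and (\ref{criterion}) give the next result.

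\begin{prop}\label{two}
If $m=2$ and (i), (iii) hold, then every tuning satisfies $T\geq c\eta^{-2}$.
\end{prop}

System (\ref{ex2}) needs an extra argument, because its orbits may come arbitrarily close to the origin, where (iii) fails. Fix $R_0$, and let $\bm x(t)$, $t\in\mathbb R$, be a nonzero solution with $|\bm x(t)|\leq R_0$. The third equation now plays the role of the first, and $L$ can be chosen independently of $0<b\leq1$. The coefficients $10$ and $28$ may also be adapted, as in \cite{LM}. In that case we start them at their true values and include their weighted squared errors in $U$, which leaves (\ref{budget}) unchanged.

Put $\eta=b^3$ and
$$
\xi(t)=\frac{x_4(t)}b=\int_{-\infty}^te^{-100(t-\tau)}\big(x_1(\tau)-x_3(\tau)\big)\dd\tau.
$$
Then $\xi,\dot\xi,\ddot\xi$ are bounded in terms of $R_0$, and
$$
\bph=\big(x_3(1+\eta\xi^3),\,-x_3\big),\qquad\bm v=(1,1)/\sqrt2,\qquad\zeta=\xi^3.
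$$
The preceding proof used (iii) only to control $\zeta$ and $\alpha=\dot w_j/(\bar\delta\phi_j)$. By (\ref{pairbounds}), it therefore suffices to show that
\begin{equation}\label{lorenz}
x_3>0,\qquad|\dot\zeta|+|\ddot\zeta|+|\dot x_3|\leq Cx_3.
\end{equation}

For small $b$, the function $\beta=\frac53-x_4^3$ lies in $[1,2]$. The quantity $Z=x_3-x_1^2/20$ satisfies
$$
\dot Z=-\beta Z+(1-\beta/20)x_1^2.
$$
Since $Z$ is bounded on $\mathbb R$, variation of constants gives
$$
Z(t)\geq c\int_{t-1}^tx_1^2\dd\tau,\qquad 0\leq Z(\tau)\leq e^{2(t-\tau)}Z(t)\quad(\tau\leq t).
$$
The pair $(x_1,x_2)$ solves a linear system with bounded coefficients, and $x_2=x_1+\dot x_1/10$. Hence $|\ddot x_1|\leq C(|x_1(t)|+|\dot x_1(t)|)$ on $[t-1,t]$. Taylor's formula on a short interval ending at $t$ then gives $\int_{t-1}^tx_1^2\geq c\,(x_1^2+x_2^2)(t)$. Consequently
$$
x_1^2+x_2^2\leq CZ,\qquad Z\leq x_3\leq CZ.
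$$
It follows that $|x_1(\tau)-x_3(\tau)|\leq Ce^{t-\tau}\sqrt{Z(t)}$ for $\tau\leq t$, and the formula for $\xi$ yields $\xi^2+\dot\xi^2\leq CZ$. If $Z$ vanished at some time, so would $\bm x$, which is excluded. These inequalities imply (\ref{lorenz}).

\begin{prop}
For every $R_0$ there are $c,b_0>0$ with the following property. If $0<b\leq b_0$ and the driving signal is a nonzero solution of (\ref{ex2}) bounded by $R_0$ on $\mathbb R$, then the identification time of $(p_3,p_4)$ is at least $cb^{-6}$ for every tuning.
\end{prop}

\begin{remark}
{\rm The slow solutions above need not be infinitesimal. If all $\delta_j\geq1$, then $N\leq1$, and $s$ can be a constant independent of $\eta$ and of the gains.}
\end{remark}

\section{Acceleration by a Geometric Drift}

We now assume all of [ALD] and take equal gains $\delta_j=\gamma$. For $\gamma\geq1$, the function
$$
E=\gamma U=\gamma|\bm e|^2+|\bth|^2
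$$
satisfies $E(0)=|\bth(0)|^2\leq1$ and $\dot E\leq-\gamma\sum_ik_ie_i^2$. To bound $T$ from above, it is enough to reach $E\leq\rho^2E(0)$. For an interval $I$ starting at $t_0$, we write $E(t_0)=a^2$, where we may suppose $a>0$. We denote the decrease of $E$ over $I$ by $\varepsilon^2a^2$, with $0\leq\varepsilon\leq1$.

{\it The ordinary rate.} We first adapt the classical excitation argument \cite{SM}. By (ii) and Birkhoff's theorem, there is an $\ell>0$ such that the inequality
\begin{equation}\label{good}
\int_I(\bm d\cdot\bm f+d_0g)^2\dd t\geq|\bm d|^2+d_0^2\qquad(\bm d\perp\bm v,\ d_0\in\mathbb R)
\end{equation}
holds with $I=[0,\ell]$ for a set of initial points of positive measure. Call an interval of length $\ell$ {\it good} if (\ref{good}) holds on it. By Birkhoff's theorem again, a typical orbit has at least $ct$ disjoint good intervals in $[0,t]$ for all large $t$. On a good interval, the identity
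$$
(\bm d+d_0\bm v)\cdot\bph=\bm d\cdot\bm f+\eta d_0g+O(\eta|\bm d|)
$$
shows that the least eigenvalue of $\int_I\bph\bph^T$ is at least $c\eta^2$.

Choose $\gamma=k_i(0)=\eta^{-6}$ and $r_i=1$. On a good interval, $\int_I(\gamma|\bm e|)^2\leq\varepsilon^2a^2$ and $|\bm e|\leq\eta^3a$. Hence $\bth$ varies by at most $C\varepsilon a$, and at some $t_1\in I$ we have $|\bth(t_1)|^2\geq(1-C\varepsilon^2)a^2$. By (\ref{error}), the function $\chi=\bph\cdot\bth(t_1)$ satisfies
$$
\chi=\dot e_1+O(\gamma|\bm e|+\varepsilon a).
$$
Multiplying by $\chi$, integrating by parts and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{ordinary}
c\eta^2(1-C\varepsilon^2)a^2\leq\int_I\chi^2\dd t\leq C(\eta^3+\varepsilon^2)a^2.
\end{equation}
Thus $\varepsilon^2\geq c\eta^2$ on each good interval, and $O(\eta^{-2})$ such intervals suffice. Together with Section 3, this proves (a).

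\begin{prop}\label{range}
Under [ALD], for a typical orbit, $c\eta^{-1}\leq T_*\leq T_{\rm eq}\leq C\eta^{-2}$. If $m=2$, then $T_*\asymp\eta^{-2}$.
\end{prop}

\begin{remark}
{\rm The same argument settles example (\ref{ex3}). Take $k_i(0)=k=\eta^{-5}$, $\gamma=\eta^{-8}$, $r_i=1$ and $I=[j\pi,j\pi+\eta]$. On $I$ we have $|\bph|\leq C\eta$, and the least eigenvalue of $\int_I\bph\bph^T$ is at least $c\eta^3$. Also $\int_I(k|\bm e|)^2\leq\eta^3\varepsilon^2a^2$ and $|\bm e|\leq\eta^4a$. The variation of $\bth$ is at most $C\int_I\gamma|\bm e|(\eta+|\bm e|)\leq C\varepsilon a$, so $\chi=\dot e_1+O(k|\bm e|+\eta\varepsilon a)$. In place of (\ref{ordinary}) we get $c\eta^3(1-C\varepsilon^2)\leq C(\eta^4+\eta^3\varepsilon^2)$. Hence $\varepsilon\geq c$ on each such interval, and $T_*=O(1)$.}
\end{remark}

{\it The drift.} The idea behind the faster rate is as follows. A large gain keeps $\bth$ almost perpendicular to $\bph$, while the updating law moves it essentially along $\bph$. These two conditions describe parallel transport on a sphere. Such transport can slowly turn the poorly visible direction $\bm v$ into a visible one.

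Along the orbit put
$$
\bm u=\frac{\bph}{|\bph|},\qquad\bnu=\frac{\bm f}{|\bm f|},\qquad G=\frac g{|\bm f|},\qquad
\Omega_\eta=\dot{\bm u}\bm u^T-\bm u\dot{\bm u}^T.
$$
Let $P_\eta(t)$ be the orthogonal matrix solving $\dot P_\eta=\Omega_\eta P_\eta$, $P_\eta(0)={\rm Id}$, and write $P=P_0$. Then $P_\eta(t)\bm u(0)=\bm u(t)$. A curve $\bm w=P_\eta\bm d$ with $\bm d\perp\bm u(0)$ will be called {\it parallel}. It has constant length and satisfies
\begin{equation}\label{parallel}
\bm w\cdot\bm u=0,\qquad\dot{\bm w}=-(\dot{\bm u}\cdot\bm w)\bm u.
\end{equation}
Let $\Pi={\rm Id}-\bm u\bm u^T$. Uniformly in time, $\Omega_\eta=\Omega_0+\eta\Omega'+O(\eta^2)$. Also $\bm u\cdot\bm v=\eta G+O(\eta^2)$, and this expansion may be differentiated in time. Hence
$$
\Omega_0\bm v=\bm0,\qquad P\bm v=\bm v,\qquad\Omega'\bm v=G\dot\bnu-\dot G\bnu.
$$
Define
$$
\bm D(t)=\int_0^tG\,P^T\dot\bnu\dd\tau,\qquad
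\bm R(t)=\int_0^tP^T\Omega'\bm v\dd\tau=\bm D(t)-[G(t)-G(0)]\bnu(0),
$$
and the averages
\begin{equation}\label{averages}
\begin{gathered}
\bm A=\lim_{t\to\infty}\frac{\bm D(t)}t,\qquad
B=\lim_{t\to\infty}\frac1t\int_0^tP^T\dot\bnu\dot\bnu^TP\dd\tau,\\
S=\lim_{t\to\infty}\frac1t\int_0^tP^T\Omega'P\dd\tau.
\end{gathered}
\end{equation}
We call $\bm A$ the {\it drift}. These limits exist for $\mu$-almost every initial point. Indeed, the flow $(\bm x(0),X)\mapsto(\bm x(t),P(t)X)$ on $K\times{\rm O}(m)$ preserves the product of $\mu$ and Haar measure. Birkhoff's theorem applies to it, and the constant matrix $X$ factors out of each average.

The matrix $S$ is skew-symmetric, and $S\bm v=\bm A$. The vectors $P^T\dot\bnu$ lie in the $(m-2)$-dimensional space $W=\{\bm v,\bnu(0)\}^\perp$, so $B$ vanishes on $W^\perp$. On $W$ it is positive definite. To see this, let $\bm d\in W$ be a unit vector and $\bm w=P\bm d$. Then $\bm w\perp\bm v$, $\bm w\cdot\bm f=0$ and $|\dot{\bm w}|=|\dot\bnu\cdot\bm w|$. On each good interval,
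$$
1\leq\int_I\big([\bm w(t_0)-\bm w(t)]\cdot\bm f\big)^2\dd t\leq C\int_I(\dot\bnu\cdot\bm w)^2\dd t.
$$
Summing over disjoint good intervals gives $\bm d^TB\bm d>0$.

{\it Nonzero drift: the transport.} Suppose $\bm A\neq\bm0$. The matrix $Q=P^TP_\eta$ solves
$$
\dot Q=\big[\eta P^T\Omega'P+O(\eta^2)\big]Q.
$$
The integral of $P^T\Omega'P-S$ over $[0,t]$ is $o(t)$. Integration by parts and Gronwall's inequality therefore give $Q(\tau/\eta)\to e^{\tau S}$, uniformly for bounded $\tau\geq0$. Since $Q\bm u(0)=P^T\bm u=\bnu(0)+O(\eta)$, the rotations $e^{\tau S}$ fix $\bnu(0)$.

Let $I_j=[j/\eta,(j+1)/\eta]$. Approximate $e^{\tau S}$ by step functions and use the definition of $B$. For fixed $j$, uniformly over unit vectors $\bm d$, we get
\begin{equation}\label{limit}
\eta\int_{I_j}(\dot{\bm u}\cdot P_\eta\bm d)^2\dd t\ \longrightarrow\
\int_j^{j+1}(e^{\tau S}\bm d)^TB\,e^{\tau S}\bm d\dd\tau.
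\end{equation}
Suppose the right side vanished for some unit $\bm d\perp\bnu(0)$. Then $e^{\tau S}\bm d$ would equal $\bm v$, or $-\bm v$, throughout $[j,j+1]$. This contradicts $S\bm v=\bm A\neq\bm0$. So the right side has a positive minimum $2c_0$ over such $\bm d$. The minimum is independent of $j$, because $e^{jS}$ is an isometry of $\bnu(0)^\perp$. As $\bm u(0)\to\bnu(0)$, for any fixed $J$ and small $\eta$ we have
\begin{equation}\label{visible}
\eta\int_{I_j}(\dot{\bm u}\cdot\bm w)^2\dd t\geq c_0|\bm w|^2
\qquad(0\leq j<J,\ \bm w\mbox{ parallel}).
\end{equation}

{\it Nonzero drift: the response system.} Fix any $k_i(0)\geq L$ and $r_i>0$, on which the constants in this step may depend, and set $\gamma=1/\eta$. Let $I=I_j$ with $j<J$, and put $\sigma=\varepsilon+\sqrt\eta$. The energy inequality gives
\begin{equation}\label{window}
\gamma\int_I|\bm e|^2\dd t\leq\varepsilon^2a^2,\qquad
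\int_I|\bm e|\dd t\leq\varepsilon a,\qquad
\sup_I|\bm e|\leq\sqrt\eta\,a.
\end{equation}
Since $k_1$ and $\bth$ are bounded, (\ref{error}) and the updating law become
\begin{equation}\label{reduced}
\bm u\cdot\bth=\frac{\dot e_1}{|\bph|}+O(|\bm e|),\qquad
\dot\bth=-\gamma e_1|\bph|\bm u+O(\gamma|\bm e|^2).
\end{equation}
Integration by parts in the first relation shows that, for any smooth $\chi$ and any subinterval $I'\subset I$,
\begin{equation}\label{weak}
\left|\int_{I'}\chi\,\bm u\cdot\bth\dd t\right|\leq C\sigma a\,\sup_I\big(|\chi|+|\dot\chi|\big).
\end{equation}

For a parallel $\bm w$, put $\chi=\dot{\bm u}\cdot\bm w$. Then $\chi,\dot\chi,\ddot\chi$ are $O(|\bm w|)$. By (\ref{parallel}) and (\ref{reduced}),
$$
\frac{\rm d}{{\rm d}t}(\bm w\cdot\bth)=-\chi\,\bm u\cdot\bth+O(\gamma|\bm w||\bm e|^2).
$$
So $\bm w\cdot\bth$ varies on $I$ by at most $C\sigma a|\bm w|$. Apply this to an orthonormal frame of parallel curves. If $\bm w$ now denotes the parallel curve equal to $\Pi\bth$ at $t_0$, then $|\bm w|\leq a$ and
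\begin{equation}\label{follows}
\Pi\bth=\bm w+O(\sigma a)\qquad\mbox{on }I.
\end{equation}
Since $\dot{\bm u}\perp\bm u$, the corresponding $\chi$ satisfies
$$
\chi=\dot{\bm u}\cdot\bth+O(\sigma a)
=\frac{\rm d}{{\rm d}t}(\bm u\cdot\bth)+O(\gamma|\bm e|+\sigma a).
$$
Multiply by $\chi$ and integrate by parts. The boundary terms are $O(a^2)$. The integral of $\dot\chi\,\bm u\cdot\bth$ is $O(\sigma a^2)$ by (\ref{weak}). The remainder is $O(\sigma a^2/\eta)$ by (\ref{window}). Thus (\ref{visible}) gives
\begin{equation}\label{tangent}
c_0|\bm w|^2\leq\eta\int_I\chi^2\dd t\leq C\sigma a^2.
\end{equation}

For the normal component, multiply the first relation in (\ref{reduced}) by $\bm u\cdot\bth$ and integrate by parts:
\begin{equation}\label{normal}
\int_I(\bm u\cdot\bth)^2\dd t\leq Ca\sup_I|\bm e|+C\int_I|\bm e|\big(a+\gamma|\bm e|\big)\dd t\leq Ca^2.
\end{equation}
Combining (\ref{window}) and (\ref{follows})--(\ref{normal}), we arrive at
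$$
(1-\varepsilon^2)a^2\leq\eta\int_IE\dd t
=\eta\int_I\big[\gamma|\bm e|^2+(\bm u\cdot\bth)^2+|\Pi\bth|^2\big]\dd t
\leq C(\varepsilon+\sqrt\eta)a^2.
$$
For small $\eta$ this forces $\varepsilon\geq c_1>0$, where $c_1$ is independent of $J$. Choose $J$ with $(1-c_1^2)^J\leq\rho^2$. Then $T\leq J/\eta$.

{\it Zero drift.} Now allow any tuning with equal gains $\gamma>0$, so that $\|\cdot\|=N|\cdot|$. Fix $t$ and put $M=M(t)=1+\max_{[0,t]}|\bm D|$. On $[0,t]$, the curve $\bm w^1=\bm v+\eta P\bm R$ satisfies
$$
\dot{\bm w}^1=\eta\Omega_0P\bm R+\eta\Omega'\bm v=\Omega_\eta\bm w^1+O(\eta^2M).
$$
Since $\dot\Pi=\Omega_\eta\Pi-\Pi\Omega_\eta$, its projection $\bm w=\Pi\bm w^1$ satisfies
$$
\bm w\cdot\bph=0,\qquad\bm w=\bm v+O(\eta M),\qquad
\dot{\bm w}=-(\dot{\bm u}\cdot\bm w)\bm u+O(\eta^2M).
$$
Set $\alpha=-(\dot{\bm u}\cdot\bm w)/(\gamma|\bph|)$. Both $\dot{\bm u}\cdot\bm v$ and $\ddot{\bm u}\cdot\bm v$ are $O(\eta)$, so $|\alpha|+|\dot\alpha|\leq C\eta M/\gamma$. Thus (\ref{conditions}) holds with $\kappa=C\eta M$, provided this is at most $1$. As $M(t)\leq C(1+t)$, we have $\kappa^2+\kappa\eta t\leq C\eta^2(1+t)M(t)$. By (\ref{key}) and (\ref{criterion}),
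\begin{equation}\label{driftbound}
\eta^2(1+t)M(t)\leq c\quad\Longrightarrow\quad T_{\rm eq}\geq t.
\end{equation}
If $\bm A=\bm0$, then $M(t)=o(t)$, and (\ref{driftbound}) applies to $t=J/\eta$ for every fixed $J$ and small $\eta$. If $\bm D$ is bounded, it applies to a small multiple of $\eta^{-2}$. This completes the proof of (b).

\begin{prop}\label{drift}
Assume [ALD], and let the driving orbit be typical.
\begin{enumerate}
\item If $\bm A\neq\bm0$, then $T_*\asymp T_{\rm eq}\asymp\eta^{-1}$. This order is attained by $\delta_1=\dots=\delta_m=1/\eta$, with any fixed $k_i(0)\geq L$ and $r_i>0$.
\item If $\bm A=\bm0$, then $\eta T_{\rm eq}\to\infty$ as $\eta\to0$. If moreover $\bm D(t)$ is bounded, then $T_{\rm eq}\asymp\eta^{-2}$.
\end{enumerate}
\end{prop}

\begin{remark}
{\rm The gain $1/\eta$ is itself of the smallest possible order. By Proposition \ref{universal}, any tuning with $T=O(\eta^{-1})$ has $\bar\delta\geq c/\eta$.}
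\end{remark}

\section{Redundant Parameters and Periodic Driving}

A redundant term replaces $\bm f,\bm h,\bm v$ by $\hat{\bm f}=(\bm f,\psi)$, $(\bm h,0)$ and $(\bm v,0)$. It preserves $g$ and conditions (i) and (iii). We shall choose $\psi$ so that it creates a drift. A dot over a function of $\bm x$ denotes its derivative along $\bm F$.

Suppose that an $\mathbb R^{m+1}$-valued function $\bm w$ and a scalar function $\lambda$, both smooth near $K$, satisfy
\begin{equation}\label{design}
\bm w\cdot\hat{\bm f}=0\quad\mbox{and}\quad\dot{\bm w}=\lambda\hat{\bm f}\quad\mbox{on }K,
\qquad\int\lambda g\dd\mu\neq0.
\end{equation}
Then $\bm w$ is parallel for the enlarged system at $\eta=0$, and for that system $\dot\bnu\cdot\bm w=-\lambda|\hat{\bm f}|$. Its drift therefore satisfies
$$
\bm A\cdot\bm w(\bm x(0))=-\int\lambda g\dd\mu\neq0
$$
for typical $\bm x(0)$. Moreover $\int\lambda\hat{\bm f}\dd\mu=\int\dot{\bm w}\dd\mu=\bm0$, so $g$ is not a linear combination of the components of $\hat{\bm f}$ on $K$. Hence the enlarged system satisfies (ii) as soon as $\psi$ is not a linear combination of the $f_j$ on $K$.

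For $m=2$, almost any choice works. Write $\bm f=|\bm f|\bm v^\perp$ on $K$, where $\bm v^\perp$ is a unit vector perpendicular to $\bm v$. It is constant because the support of an ergodic flow is connected. For any smooth $\psi$, put
$$
\bm w=\frac{(\psi\bm v^\perp,\,-|\bm f|)}{\sqrt{|\bm f|^2+\psi^2}},\qquad
\lambda=\frac1{|\bm f|}\,\frac{\rm d}{{\rm d}t}\frac{\psi}{\sqrt{|\bm f|^2+\psi^2}}.
$$
The first two relations in (\ref{design}) hold. With $G=g/|\bm f|$, invariance of $\mu$ gives
\begin{equation}\label{phase}
\int\lambda g\dd\mu=-\int\frac{\dot G\,\psi}{\sqrt{|\bm f|^2+\psi^2}}\dd\mu.
\end{equation}
This vanishes when $\psi$ is a constant multiple of $|\bm f|$ on $K$. So a nonzero value in (\ref{phase}) gives both [ALD] and a nonzero drift.

Now $\dot G\not\equiv0$ on $K$, since otherwise ergodicity would make $G$ constant, contrary to (ii). Thus (\ref{phase}) is nonzero when $\psi$ is a nonzero multiple of $\dot G$ on $K$. This covers example (\ref{ex1}) and its chaotic variant. By uniform approximation on $K$, (\ref{phase}) is also nonzero for some polynomial $\psi$. It is a real analytic function of the coefficients, so it is nonzero for Lebesgue-almost every polynomial of any sufficiently high degree.

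For general $m$ we construct $\psi$ in a flow box. By (ii), $K$ is not an equilibrium. Choose an orbit segment in $K$, without self-intersection, on which the independence in (ii) holds. If $K$ is a periodic orbit, take slightly less than one period. Otherwise take a good interval of a typical orbit. Around the segment use flow coordinates $(x',t)\in\Sigma\times[0,\ell_1]$, where $\Sigma$ is a small transversal disc and the segment is $x'=0$.

Let $\bm f^\perp$ be the projection of $\bm f$ onto the hyperplane perpendicular to $\bm v$. It equals $\bm f$ on $K$. Let $\bm Y\in\mathbb R^m$ consist of the $m-1$ coordinates of $\bm f^\perp$ in a basis of that hyperplane, followed by $g$. Choose a smooth cutoff $\chi_1\geq0$ supported in $(0,\ell_1)$, and shrink $\Sigma$, so that
$$
\mathcal G(x')=\int_0^{\ell_1}\chi_1\bm Y\bm Y^T\dd t
$$
is invertible on $\Sigma$. Let $\chi_0\geq0$ be smooth and compactly supported in $\Sigma$, with $\chi_0(0)>0$. Define
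$$
\lambda_0=\chi_0(x')\chi_1(t)\,\bm Y^T\mathcal G(x')^{-1}(0,\dots,0,1)^T,\qquad
\bm\omega(x',t)=\int_0^t\lambda_0\bm f^\perp\dd\tau.
$$
By construction, $\int_0^{\ell_1}\lambda_0\bm f^\perp\dd t=\bm0$ and $\int_0^{\ell_1}\lambda_0g\dd t=\chi_0(x')$. Hence $\lambda_0$ and $\bm\omega$ extend smoothly by zero, and $\dot{\bm\omega}=\lambda_0\bm f$ on $K$. In the box, the invariant measure $\mu$ is the product of ${\rm d}t$ and a measure on $\Sigma$ whose support contains $0$. So $\int\lambda_0g\dd\mu>0$.

For a small constant $\beta>0$, set
$$
\psi_\beta=-\frac{\beta\,\bm\omega\cdot\bm f}{\sqrt{1-\beta^2|\bm\omega|^2}},\qquad
\bm w=\Big(\beta\bm\omega,\ \sqrt{1-\beta^2|\bm\omega|^2}\Big),\qquad
\lambda=\beta\lambda_0.
$$
Direct differentiation verifies (\ref{design}).

It remains to choose $\beta$ so that $\psi_\beta$ is not in the span of the $f_j$ on $K$. If this failed for all small $\beta$, expansion in $\beta$ would put all the functions $(\bm\omega\cdot\bm f)|\bm\omega|^{2j}$, $j\geq0$, in that finite-dimensional span. But on the central segment $\bm\omega$ starts at zero and is not identically zero. So on some subinterval $\frac{\rm d}{{\rm d}t}|\bm\omega|^2=2\lambda_0\,\bm\omega\cdot\bm f\neq0$, and there these functions are linearly independent. This contradiction finishes the construction. Propositions \ref{universal} and \ref{drift} now give (c).

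\begin{prop}\label{redundant}
Under [ALD], there is a smooth function $\psi$, independent of $\eta$, such that the scheme with the redundant term $q_{m+1}\psi$ has $T_*\asymp T_{\rm eq}\asymp\eta^{-1}$ for typical orbits. If $m=2$, almost every polynomial of any sufficiently high degree has this property. No finite collection of smooth redundant terms gives $T_*=o(\eta^{-1})$.
\end{prop}

Finally, let $K$ be a periodic orbit of period $\Theta$. Every point of $K$ is then typical. The matrix $H=P(\Theta)$ fixes $\bm v$ and $\bnu(0)$, and restricts to a rotation $H_W$ of $W$. This rotation is the holonomy of the closed curve $\bnu$ on the unit sphere of the hyperplane perpendicular to $\bm v$. From $P(t+\Theta)=P(t)H$ we obtain
$$
\bm D(j\Theta)=\sum_{i=0}^{j-1}(H^T)^i\bm D(\Theta).
$$
Hence $\Theta\bm A$ is the orthogonal projection of $\bm D(\Theta)$ onto $\ker(H_W-{\rm Id})$. If this projection vanishes, the geometric sum is bounded, and so is $\bm D(t)$. Proposition \ref{drift} thus leaves only two possible orders.

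If $m$ is odd, then $W$ has odd dimension, and $H_W$ fixes a unit vector $\bm d$. In this case
$$
\bm A\cdot\bm d=\frac1\Theta\int_0^\Theta\frac g{|\bm f|}\,\dot\bnu\cdot P\bm d\dd t.
$$
The function $\dot\bnu\cdot P\bm d$ is periodic, and it is not identically zero because $\bm d^TB\bm d>0$. So the right side is a nonzero continuous linear functional of $g$.

If $m$ is even, then $\bm A=\bm0$ for every $g$ whenever $H_W$ has no nonzero fixed vector. For $m=2$ this is automatic. For even $m\geq4$, regard $\bm f$ as a nonvanishing $C^1$ loop in the hyperplane perpendicular to $\bm v$. Such loops form a connected open subset of a Banach space, because the sphere $\mathbb S^{m-2}$ is simply connected. On this set the function
$$
\det({\rm Id}-H_W)=\det\big({\rm Id}-H+\bm v\bm v^T+\bnu(0)\bnu(0)^T\big)
$$
is real analytic. It is not identically zero, since the holonomy group of $\mathbb S^{m-2}$ is ${\rm SO}(m-2)$, which contains $-{\rm Id}$. It is therefore nonzero on an open dense set. This proves (d).

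\begin{prop}
Assume [ALD], and let the driving orbit be periodic. Then $T_{\rm eq}\asymp\eta^{-1}$ if $\bm A\neq\bm0$, and $T_{\rm eq}\asymp\eta^{-2}$ otherwise. Among data satisfying [ALD] with given $K$ and $\bm v$:
\begin{enumerate}
\item if $m$ is odd, then for each $\bm f$ the first alternative holds for all $g$ outside a closed hyperplane;
\item if $m$ is even, then for a $C^1$-open and dense set of $\bm f|_K$ the second alternative holds for all $g$.
\end{enumerate}
\end{prop}

\section{Conclusion}

Under [ALD], and with coupling strengths starting above $L$, approximate linear dependence delays identification in the exact differential equations. For two parameters, no choice of gains improves the order $\eta^{-2}$. For any number of parameters, one suitable redundant unknown and gains of size $1/\eta$ reduce it to $\eta^{-1}$. Neither further unknowns nor further tuning can do better. For equal gains, the possibility of this acceleration is decided by the drift of parallel transport along the orbit.

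We have not treated measurement noise, coupling strengths starting below $L$, or upper bounds for several simultaneous approximate relations. The exact order of $T_{\rm eq}$ also remains undetermined for nonperiodic orbits on which $\bm A=\bm0$ and $\bm D(t)$ is unbounded.

\end{document}
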